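\documentclass[12pt,journal,onecolumn]{IEEEtran}

\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Bounded Age in Multihop Multicast Networks with Shifted Exponential Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the $L$-hop multicast tree of Buyukates, Soysal and Ulukus. Every transmitter has $n$ children, link delays are independent shifted exponentials, busy relays discard arrivals, and a transmitter in hop $\ell$ stops after $k_\ell$ acknowledgments. Their main result is that, for fixed $L$ and fixed ratios $k_\ell/n\in(0,1)$, the average age at an end node is bounded independently of $n$. We prove this using only first moments of waiting times. Our bound holds for every $n$ and is at most three times their expression. Their exact age formula and their finite-$n$ bound rest on a renewal idealization, and a two-hop example with exponential delays shows that both can fail in the network itself. Within the idealization, our method recovers their formula and their large-$n$ constant. It also recovers their finite-$n$ bound there, up to an explicit remainder which is zero when $k_L\le n/2$ and tends to zero as $n$ grows at fixed ratios.
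\end{abstract}

\section{Introduction}

A sensor reading or a vehicle position is useful to a remote user only while it is recent. The age of information \cite{Kaul12} quantifies this requirement: it is the difference between the current time and the time-stamp of the newest update that the user holds. When one source serves many users, a basic question is whether this age must grow with their number.

Reference \cite{Zhong17} shows that it need not grow in a single-hop multicast network, if the source moves on to a new update once $k$ of its $n$ receivers have acknowledged the current one. References \cite{Buyukates18} and \cite{Buyukates19} carry this earliest $k$ scheme to trees with two hops and $L$ hops, respectively. The main result of \cite{Buyukates19} is that, with shifted exponential delays and fixed ratios $k_\ell/n\in(0,1)$, the average age at each of the $n^L$ end nodes is bounded by a constant that does not depend on $n$.

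The argument in \cite{Buyukates19}, which is the only one that we know of, has three stages. It expresses the age through two moments of the idle time of the last relay. It then replaces the arrivals at each relay by a Poisson process, using a comparison theorem for G/G/1/1 queues \cite{Soysal18} that rests on stochastic orders. Finally, it addresses the hypotheses of that theorem through log-concavity of order statistics and the theory of P\'olya frequency functions \cite{Karlin60}.

In this paper, we replace all three stages by one waiting time estimate. Instead of asking how old the update at an end node is, we ask how long the node must wait for an update generated after the present moment. The two quantities have the same time average. To bound the wait, we let the transmissions in progress finish, one hop after another, and then wait for any further delivery. The distribution of the arrival process at a relay is never needed. The complete proof of bounded age consists of the elementary facts in Section~\ref{sec:model}, Lemma~\ref{lem:wait}, and the proof of Theorem~\ref{thm:main}.

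We also account for the explicit expressions in \cite{Buyukates19}. They are computed from renewal equations that idealize the network. Proposition~\ref{prop:example} shows that, for the network itself, the age formula \cite[Thm.~3]{Buyukates19} and the upper bound \cite[Lemma~1]{Buyukates19} can fail when the delays are exponential. Corollary~\ref{cor:three} shows that three times that bound is always valid. For the idealized model, Theorem~\ref{thm:renewal} and Corollary~\ref{cor:limit} give the formula and the large-$n$ constant of \cite{Buyukates19} exactly, and the finite-$n$ bound up to a remainder that can be nonzero only if $k_L>n/2$. We do not prove that this remainder can always be removed, nor that the network itself obeys the large-$n$ constant without the factor three.

Several ingredients are borrowed. The order statistics calculations are those of \cite{Zhong17}. Controlling an idle period by a mean residual life is an idea from \cite{Soysal18}. Measuring one area in two directions is the classical argument for Little's law \cite{Stidham74}. Related descriptions of age as a passage time are known for preemptive memoryless line networks \cite{Yates18} and for Poisson gossip networks \cite{Maranzatto24}, where fresh updates are never blocked.

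\section{System Model and Age Metric} \label{sec:model}

The network is a tree of depth $L$ in which each transmitter has $n$ children. A transmitter in hop $\ell$ works in \emph{rounds}. In a round, it sends one update to all of its children, and it cancels the outstanding copies as soon as $k_\ell$ have arrived, where $1\le k_\ell\le n$. Each link delay in hop $\ell$ is a constant $c_\ell\ge0$ plus an exponential random variable of rate $\lambda_\ell$. Delays are independent across links and rounds. The source generates an update and starts a round whenever its previous round ends. A relay starts a round when it receives an update while idle, and it discards updates that it receives while busy.

By symmetry, we fix one path $v_0,v_1,\dots,v_L$ from the source to an end node. A round of hop $\ell$ will mean a round of $v_{\ell-1}$, and it \emph{succeeds} if $v_\ell$ receives the update. Its length $B_\ell=X^{(\ell)}_{k_\ell:n}$ is the $k_\ell$th smallest of $n$ delays. By the memoryless property, $B_\ell$ is $c_\ell$ plus independent exponential stages of rates $(n-j)\lambda_\ell$, $0\le j<k_\ell$. With $p_\ell=k_\ell/n$, this gives
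\begin{align}
b_\ell=E[B_\ell]=c_\ell+\frac{1}{\lambda_\ell}\sum_{j=0}^{k_\ell-1}\frac{1}{n-j}\le c_\ell-\frac{\log(1-p_\ell)}{\lambda_\ell}. \label{eq:b}
\end{align}

The \emph{state} of the path lists the rounds in progress, their elapsed times, and the children that have acknowledged them. A round that starts at time $t$ counts as being in progress at $t$. The state is a strong Markov process, so an estimate that holds from every state may be applied at any stopping time. We use two facts about rounds.
\begin{enumerate}
\item[(F1)] From every state, a round of hop $\ell$ in progress has expected remaining length at most $b_\ell$. Indeed, what remains is part of the shift and some of the exponential stages.
\item[(F2)] A new round of hop $\ell$ succeeds with probability $p_\ell$, independently of the past. Given failure, its mean length is $b_\ell$. Given success, the mean time until $v_\ell$ receives the update is
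\begin{align}
d_\ell=\frac{1}{k_\ell}\sum_{i=1}^{k_\ell}E[X^{(\ell)}_{i:n}]\le b_\ell. \label{eq:d}
\end{align}
This is because the rank of one of $n$ i.i.d.~continuous delays is uniform and is independent of their order statistics.
\end{enumerate}

Let $U(t)$ be the time-stamp of the latest update at $v_L$, with $U(t)=0$ before the first reception. The age is $\Delta(t)=t-U(t)$, and the average age is
\begin{align}
\Delta=\limsup_{\tau\to\infty}\frac1\tau E\left[\int_0^\tau\Delta(t)\,dt\right].
\end{align}
If the sample path average converges almost surely to a constant, as \cite{Buyukates19} presumes, then that constant is at most $\Delta$ by Fatou's lemma. Our upper bounds therefore apply to it as well.

Let $V(u)$ be the time from $u$ until $v_L$ first receives an update generated after $u$. Updates cannot overtake one another, so for $u\le t$ we have $U(t)\le u$ exactly when $t<u+V(u)$. Computing the area of $\{(u,t):U(t)\le u\le t\le\tau\}$ in both orders yields
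\begin{align}
\int_0^\tau\Delta(t)\,dt=\int_0^\tau\min\{V(u),\tau-u\}\,du. \label{eq:area}
\end{align}
Hence, $\Delta\le\sup_u E[V(u)]$.

For later comparison, we record the two expressions obtained in \cite{Buyukates19}. Let $Z_L$ be the idle time that follows a round of hop $L$, and let $Y_L=B_L+Z_L$. The age formula \cite[Thm.~3]{Buyukates19} is
\begin{align}
\sum_{\ell=1}^L d_\ell+\frac{2n-k_L}{2k_L}E[Y_L]+\frac{\mathrm{Var}[Y_L]}{2E[Y_L]}. \label{eq:formula}
\end{align}
The proposed upper bound \cite[Lemma~1 and Cor.~5]{Buyukates19} is
\begin{align}
\Delta'=\sum_{\ell=1}^L d_\ell+\frac{2n-k_L}{2k_L}(b_L+s_{L-1})+\frac{\mathrm{Var}[B_L]+s_{L-1}^2}{2(b_L+s_{L-1})}, \label{eq:prime}
\end{align}
where
\begin{align}
s_0=0,\qquad s_\ell=\frac{s_{\ell-1}+b_\ell}{p_\ell}=\sum_{j=1}^{\ell}\frac{b_j}{p_j\cdots p_\ell}. \label{eq:s}
\end{align}

\section{Building Block: One Hop with Exogenous Arrivals} \label{sec:block}

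A relay has no control over the times at which updates reach it, and the gaps between these times are dependent in general. We retain a single property of the arrivals, namely a bound on the expected wait for the next one. The following lemma passes this property from a transmitter to its receiver.

\begin{lemma} \label{lem:wait}
Fix a hop $\ell$. If $\ell=1$, let $w=0$. Otherwise, suppose that from every state the expected time until $v_{\ell-1}$ next receives an update is at most $w$. Then, from every state, the expected time until $v_\ell$ receives an update from a round that has not yet started is at most
\begin{align}
\frac{w+b_\ell}{p_\ell}+d_\ell. \label{eq:step}
\end{align}
\end{lemma}

\begin{Proof}
First let the round of hop $\ell$ in progress, if any, finish. By (F1), this takes expected time at most $b_\ell$. Divide the rest of the wait into attempts. An attempt consists of an idle period and the next round, and it is cut short if $v_\ell$ receives the update. Given the past, the idle period has mean at most $w$. By (F2), the attempt therefore has mean duration at most $w+(1-p_\ell)b_\ell+p_\ell d_\ell$, and it succeeds with probability $p_\ell$. The $i$th attempt is needed with probability $(1-p_\ell)^{i-1}$. Summing over $i$, the expected wait is at most
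\begin{align}
b_\ell+\frac{w+(1-p_\ell)b_\ell+p_\ell d_\ell}{p_\ell},
\end{align}
which equals (\ref{eq:step}).
\end{Proof}

The conclusion for hop $\ell$ implies the hypothesis for hop $\ell+1$. By induction, the conclusion holds in every hop with the bound $w_\ell$ given by
\begin{align}
w_0=0,\qquad w_\ell=\frac{w_{\ell-1}+b_\ell}{p_\ell}+d_\ell. \label{eq:w}
\end{align}

\section{Two-Hop Network} \label{sec:two}

Before treating general $L$, we consider a two-hop network in which $E[V(u)]$ can be computed exactly. The calculation previews the general proof, although that proof does not depend on it. It also shows why (\ref{eq:formula}) and (\ref{eq:prime}) cannot be established for the network as they stand. We take zero shifts, a case that \cite{Buyukates19} admits and uses in its numerical study.

\begin{proposition} \label{prop:example}
Let $L=2$, $k_1=k_2=1$, $\lambda_1=\lambda_2=1$ and $c_1=c_2=0$. For every $n$, the expression (\ref{eq:formula}) equals $\Delta'$, whereas
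\begin{align}
\Delta=\Delta'+\frac{1}{2n^2}.
\end{align}
\end{proposition}

\begin{Proof}
Every round is exponential with rate $n$, and it ends in a success with probability $1/n$. Thus, $v_1$ receives updates as a Poisson process of rate $1$, and $Z_2$ is exponential with mean $s_1=1$ and is independent of $B_2$. It follows that (\ref{eq:formula}) and (\ref{eq:prime}) agree, with the common value
\begin{align}
\Delta'=n+1+\frac1n+\frac{1}{n(n+1)}.
\end{align}

The relay is a two-state Markov chain, and its probability $\pi(u)$ of being busy at time $u$ tends to $1/(n+1)$. The source round in progress at $u$ ends after mean time $1/n$. The relay is busy at that moment if this round succeeded, or if it failed and was outlasted by a relay round already in progress at $u$. The probability of this event is
\begin{align}
\frac1n+\left(1-\frac1n\right)\frac{\pi(u)}{2}\longrightarrow\frac{3n+1}{2n(n+1)}.
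\end{align}
In that case the relay holds an update generated no later than $u$, and it needs a further mean time $1/n$ to finish. All later relay rounds carry updates generated after $u$. Delivering one of them takes $n$ attempts on average, each of mean duration $1+1/n$. Therefore,
\begin{align}
\lim_{u\to\infty}E[V(u)]=\frac1n+\frac{3n+1}{2n^2(n+1)}+n+1=\Delta'+\frac{1}{2n^2}.
\end{align}
The same decomposition gives $\sup_uE[V(u)^2]<\infty$. Hence, the truncation in (\ref{eq:area}) changes the expected integral by $o(\tau)$, and the claim follows.
\end{Proof}

The second moment bound also makes the sample path averages uniformly integrable, so defining the average age as a constant almost sure limit gives the same value. The discrepancy is a selection effect. A relay is more likely to be idle after a long source round, so the updates that it accepts have a mean first-hop delay larger than $d_1$.

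\section{Extension to $L$ Hops} \label{sec:L}

We now prove the main result for the network of Section~\ref{sec:model}.

\begin{theorem} \label{thm:main}
In the $L$-hop network with shifted exponential delays, for every $n$ and all thresholds $1\le k_\ell\le n$, the average age at an end node satisfies
\begin{align}
\Delta\le\sum_{\ell=1}^{L-1}b_\ell+w_L. \label{eq:main}
\end{align}
In particular, if $k_\ell=\alpha_\ell n$ with $0<\alpha_\ell<1$, then
\begin{align}
\Delta\le3\sum_{\ell=1}^L\frac{1}{\alpha_\ell\cdots\alpha_L}\left(c_\ell-\frac{\log(1-\alpha_\ell)}{\lambda_\ell}\right), \label{eq:constant}
\end{align}
which does not depend on $n$.
\end{theorem}

\begin{Proof}
Fix $u$, and call an update \emph{new} if it is generated after $u$. Set $T_0=u$. For $1\le\ell<L$, let $T_\ell$ be the end of the round of hop $\ell$ in progress at time $T_{\ell-1}$, with $T_\ell=T_{\ell-1}$ if there is none. These are stopping times, and (F1) gives $E[T_\ell-T_{\ell-1}]\le b_\ell$.

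Every round of hop $\ell$ that starts strictly after $T_{\ell-1}$ carries a new update. For $\ell=1$, this is the definition. Suppose that it holds for some $\ell<L$. All other rounds of hop $\ell$ have ended by $T_\ell$, so every update that reaches $v_\ell$ strictly after $T_\ell$ is new. Since a relay round starts at the moment its update arrives, the statement holds for $\ell+1$.

Now apply Lemma~\ref{lem:wait} to hop $L$ at time $T_{L-1}$. After a further expected time of at most $w_L$, the end node receives an update from a round that started after $T_{L-1}$, and this update is new. Hence, $E[V(u)]\le\sum_{\ell<L}b_\ell+w_L$ for every $u$, and (\ref{eq:area}) gives (\ref{eq:main}).

Finally, $d_\ell\le b_\ell$ implies $w_\ell\le(w_{\ell-1}+2b_\ell)/p_\ell$, so $w_L\le2s_L$. Since $\sum_\ell b_\ell\le s_L$, we have $\Delta\le3s_L$, and (\ref{eq:constant}) follows from (\ref{eq:b}) and (\ref{eq:s}).
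\end{Proof}

This completes the proof that the age is bounded. The rest of the section concerns the specific expressions (\ref{eq:formula}) and (\ref{eq:prime}). We drop the index $L$ from $B_L,Z_L,Y_L,b_L,p_L$, and we write
\begin{align}
s=s_{L-1},\qquad q=\frac1p-1,\qquad\kappa=\frac{E[B^2]}{2(b+s)}.
\end{align}
Since $(2n-k_L)/(2k_L)=q+\frac12$, the expression (\ref{eq:prime}) becomes
\begin{align}
\Delta'=\sum_{\ell=1}^Ld_\ell+q(b+s)+s+\kappa. \label{eq:prime2}
\end{align}
By Proposition~\ref{prop:example}, $\Delta'$ can be smaller than $\Delta$. The next corollary limits the gap.

\begin{corollary} \label{cor:three}
For every $n$, $L$ and all thresholds, the right side of (\ref{eq:main}) is at most $3\Delta'$. Hence, $\Delta\le3\Delta'$.
\end{corollary}

\begin{Proof}
Let $e_\ell=\sum_{j\le\ell}(b_j-d_j)\ge0$. From (\ref{eq:w}), we have $w_\ell+e_\ell\le(w_{\ell-1}+e_{\ell-1}+2b_\ell)/p_\ell$, so $w_\ell+e_\ell\le2s_\ell$. The right side of (\ref{eq:main}) equals
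\begin{align}
\sum_{\ell=1}^Ld_\ell+e_{L-1}+\frac{w_{L-1}+b}{p}\le\sum_{\ell=1}^Ld_\ell+(q+1)(b+2s).
\end{align}
Since $2\kappa\ge b^2/(b+s)\ge b-s$, we have $b+2s\le3(s+\kappa)$. Comparing with (\ref{eq:prime2}) gives the claim.
\end{Proof}

We turn to the model in which \cite{Buyukates19} computes. Equations (25), (26) and (31) there measure the gap between two receptions from the start of one successful round to the start of the next. They are exact for the following variant, which we call the \emph{renewal model}. A round of hop $\ell$ is declared successful at its start, by an independent coin of bias $p_\ell$. A successful round hands its update to $v_\ell$ at once. In either case the transmitter stays busy for time $B_\ell$. Following \cite[eq.~(7)]{Buyukates19}, the link delays are added afterwards, and the end node is assigned the age
\begin{align}
\widehat\Delta=\sum_{\ell=1}^Ld_\ell+\frac{E[S^2]}{2E[S]}, \label{eq:hat}
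\end{align}
where $S$ is the time between consecutive receptions at $v_L$.

\begin{theorem} \label{thm:renewal}
In the renewal model with shifted exponential delays, for every $n$ and all thresholds, $\widehat\Delta$ equals (\ref{eq:formula}), and
\begin{align}
\widehat\Delta\le\Delta'+\varepsilon,\qquad\text{where}\quad\varepsilon=\frac sb\,E\left[(\kappa-qb-B)^+\right]\le\frac sb\sqrt{\mathrm{Var}[B]}. \label{eq:renewal}
\end{align}
If $k_L\le n/2$ or $c_L\ge\kappa$, then $\varepsilon=0$.
\end{theorem}

\begin{Proof}
In this model, (F1) is unchanged and (F2) holds with $0$ in place of $d_\ell$. The proof of Lemma~\ref{lem:wait} applies, and the recursion (\ref{eq:w}) becomes (\ref{eq:s}). Thus, from every state of the first $L-1$ hops, the expected wait for an arrival at $v_{L-1}$ is at most $s$. These hops evolve independently of $B$. Applying the estimate at the end of a round of hop $L$, and again $t$ time units later, we obtain
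\begin{align}
E[Z\mid B]\le s,\qquad\frac{E[Z^2]}{2}=\int_0^\infty E[(Z-t)^+]\,dt\le\int_0^\infty sP(Z>t)\,dt=sE[Z]. \label{eq:Z}
\end{align}
For $L=1$, this holds with $Z=s=0$.

When hop $L$ starts a round, so does every earlier hop. The gaps between these starts are therefore i.i.d.~copies of $Y$, and $S$ is the sum of an independent geometric number of them. Hence, $E[S]=E[Y]/p$ and $E[S^2]=(E[Y^2]+2qE[Y]^2)/p$, so that
\begin{align}
\widehat\Delta=\sum_{\ell=1}^Ld_\ell+qE[Y]+\frac{E[Y^2]}{2E[Y]}. \label{eq:hat2}
\end{align}
This is (\ref{eq:formula}).

Next, let $D=s-E[Z\mid B]$, so that $0\le D\le s$ and $E[Y]=b+s-E[D]$. Expanding $(B+Z)^2$ and using (\ref{eq:Z}),
\begin{align}
\frac{E[Y^2]}{2}\le\kappa(b+s)+E[B(s-D)]+sE[Z]=(s+\kappa)E[Y]+E[(\kappa-B)D].
\end{align}
Subtracting (\ref{eq:prime2}) from (\ref{eq:hat2}) now gives
\begin{align}
\widehat\Delta-\Delta'\le\frac{E\left[(\kappa-qE[Y]-B)D\right]}{E[Y]}\le\varepsilon, \label{eq:gap}
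\end{align}
where the last step uses $E[Y]\ge b$ and $0\le D\le s$.

Finally, $B$ is a nonnegative constant plus independent exponentials, so $\mathrm{Var}[B]\le b^2$ and hence $\kappa\le b$. This gives $\varepsilon\le(s/b)E[(b-B)^+]\le(s/b)\sqrt{\mathrm{Var}[B]}$. It also gives $\varepsilon=0$ when $q\ge1$, that is, when $k_L\le n/2$. If $c_L\ge\kappa$, then $\varepsilon=0$ because $B\ge c_L$.
\end{Proof}

The remainder comes entirely from the dependence between a round and the idle period after it. The proof of the comparison theorem used in \cite{Buyukates19} treats these two variables as independent, by pairing an idle period with the following service time \cite[eq.~(20)]{Soysal18}. Under that convention $D$ is constant, and the middle term of (\ref{eq:gap}) is nonpositive because $\kappa\le b$. The calculation above then bounds (\ref{eq:formula}) by $\Delta'$ for all thresholds. For large $n$, no such convention is needed.

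\begin{corollary} \label{cor:limit}
Fix $L$ and the delay parameters, and let $n\to\infty$ with $k_\ell/n\to\alpha_\ell\in(0,1)$. Define
\begin{align}
\beta_\ell=c_\ell-\frac{\log(1-\alpha_\ell)}{\lambda_\ell},\qquad\sigma=\sum_{\ell=1}^{L-1}\frac{\beta_\ell}{\alpha_\ell\cdots\alpha_{L-1}}.
\end{align}
Then, in the renewal model,
\begin{align}
\limsup_{n\to\infty}\widehat\Delta\le\sum_{\ell=1}^L\left(c_\ell+\frac1{\lambda_\ell}+\frac{1-\alpha_\ell}{\alpha_\ell\lambda_\ell}\log(1-\alpha_\ell)\right)+\frac{2-\alpha_L}{2\alpha_L}(\beta_L+\sigma)+\frac{\sigma^2}{2(\beta_L+\sigma)}. \label{eq:limit}
\end{align}
\end{corollary}

\begin{Proof}
The sum in (\ref{eq:b}) is a Riemann sum, so $b_\ell\to\beta_\ell>0$ and $s\to\sigma$. Counting how often each exponential stage appears in (\ref{eq:d}),
\begin{align}
d_\ell=c_\ell+\frac{1}{k_\ell\lambda_\ell}\sum_{j=0}^{k_\ell-1}\frac{k_\ell-j}{n-j}=c_\ell+\frac1{\lambda_\ell}-\frac{1-p_\ell}{p_\ell}(b_\ell-c_\ell).
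\end{align}
Also, $\mathrm{Var}[B]\le k_L/(\lambda_L(n-k_L))^2\to0$, so $\varepsilon\to0$. Taking limits in (\ref{eq:prime}) and (\ref{eq:renewal}) gives (\ref{eq:limit}).
\end{Proof}

The right side of (\ref{eq:limit}) is the constant in \cite[Cor.~6]{Buyukates19}. In particular, it gives the same objective function for the numerical choice of the stopping ratios.

\section{Conclusions}

For shifted exponential delays, a fixed number of hops and fixed stopping ratios in $(0,1)$, we gave a first-moment proof that the average age in the multicast tree is bounded independently of $n$. The proof clears old updates from one path and then waits for a delivery. The expression $\Delta'$ of \cite{Buyukates19} is not always an upper bound for the network, but $3\Delta'$ is. In the renewal model, the same waiting time estimate gives the age formula and the limiting constant of \cite{Buyukates19}. Two questions remain open here: whether (\ref{eq:limit}) also holds with $\Delta$ in place of $\widehat\Delta$, and whether $\varepsilon$ can always be dropped from (\ref{eq:renewal}) when $k_L>n/2$.

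\end{document}
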